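# Sharp Information-Loss Rates for Deep Functional Sufficient Dimension Reduction with Smooth Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fan and Yu (2026) bound the excess risk of encoder–network estimators for nonlinear sufficient dimension reduction (SDR) of functional predictors. We determine how far such bounds can be turned into guarantees of sufficiency. The response is assumed to depend on the curve through a smooth, nondegenerate link and a $d$-dimensional index whose density is bounded above and below on a cube. The network has $m$ outputs.

If the oracle has an eigengap and is in general position, excess risk $\delta$ implies an information loss of $O(\delta^{(m-d)/(m-d+2)})$ for $d<m\le 2d$, and $O(\delta)$ for $m\ge 2d+1$. For every such link of rank at least $m$, both conditions hold almost surely after an arbitrarily small random change of the criterion. We construct one link for which no choice of kernel improves these exponents, and for which $d$ outputs lose information even at zero excess risk.

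We also find the minimax rate for predicting the response distribution from complete curves, when the link is fixed and the oracle satisfies both conditions, is $\lambda$-Hölder, and crosses itself if $m\le2d$. On a Besov ball of smoothness $\alpha$, the rate is $1$ for $m=d$, $(\log n)^{-\alpha\lambda}$ for $m=d+1$, and $(\log n)^{-2\alpha\lambda}$ for $m\ge d+2$. Under polynomial eigenvalue decay alone, with $\lambda=1$, the full rate is reached only at $m=2d+1$.

**Keywords:** Sufficient dimension reduction, functional data, martingale difference divergence, exhaustiveness, minimax rate, transversality.

## 1 Introduction

Let $X$ be a random curve and $Y$ a response. Nonlinear SDR looks for a map $f$ with few real outputs such that
$$
Y\perp\!\!\!\perp X\mid f(X).\tag{1}
$$
The neural methods considered here do not impose (1) directly. They optimize a measure of conditional mean dependence, and their theory describes how close the fitted map comes to the optimum. A user who replaces $X$ by $f(X)$ also needs to know how much information about $Y$ has been discarded.

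Lee, Li and Chiaromonte (2013) formulated (1) through the central $\sigma$-field. Under a completeness condition, they recovered it from the whole range of an inverse regression operator. Li and Song (2017) extended this theory to curves. The generalized martingale difference divergence network (GMDD-Net; Chen et al., 2024) and the Fréchet cumulative covariance network (FCCov-Net; Yuan, Wang and Yu, 2026) keep only finitely many leading eigenfunctions of a related operator. Their population guarantee is unbiasedness: the outputs are measurable with respect to the central $\sigma$-field.

Chen, Fan and Yu (2026), henceforth CFY, combine these networks with encoders for discretely observed curves. They take the minimizer of the population objective as the oracle SDR operator and assume that it is $\lambda$-Hölder. On a Besov ball, for example, they obtain excess risk $(\log n)^{-2\alpha\lambda}$ up to a power of $\log\log n$. Neither unbiasedness nor small excess risk says that the outputs retain all the relevant information.

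We show that the strongest general conclusion depends on how the number $m$ of outputs compares with the dimension $d$ of the true index. Under a smooth link, the oracle maps a $d$-dimensional cube into $\mathbb R^m$. For $m\le2d$, its image can cross itself, so that curves with very different response distributions have nearly equal outputs. We prove that general position is typical, and we construct a link for which every kernel produces a crossing. Table 1 gives the resulting orders.

**Table 1.** Exact orders under Assumptions 1 and 2, for an oracle in general position that has a crossing when $m\le2d$. The last two columns are the minimax prediction risks of Section 5.

| Outputs $m$ | Worst information loss at excess risk $\delta$ | Besov ball | Eigenvalues at most $i^{-a}$, $\lambda=1$ |
|---|---|---|---|
| $d$ | $1$ | $1$ | $1$ |
| $d+1$ | $\delta^{1/3}$ | $(\log n)^{-\alpha\lambda}$ | $(\log n)^{-(a-1)/3}$ |
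| $d+k$, $2\le k\le d$ | $\delta^{k/(k+2)}$ | $(\log n)^{-2\alpha\lambda}$ | $(\log n)^{-(a-1)k/(k+2)}$ |
| at least $2d+1$ | $\delta$ | $(\log n)^{-2\alpha\lambda}$ | $(\log n)^{-(a-1)}$ |

The geometric ideas have a long history. The number $2d+1$ and the argument by chords are due to Whitney (1936). Sauer, Yorke and Casdagli (1991) developed versions that hold with probability one. Closest to our upper bounds is work on time-delay observations. Schroer et al. (1998) proposed that $m>d$ coordinates permit prediction outside a set whose mass at resolution $t$ scales as $t^{m-d}$. Barański, Gutman and Śpiewak (2020, 2024) proved almost-sure injectivity and bounds of this type.

In that work the observation map can be perturbed freely. Here it is selected by an eigenproblem, and such maps can fold (Goldberg et al., 2008). Our passage from $L_p$ error to decoding error follows the pattern of the margin inequalities of Audibert and Tsybakov (2007). The rate $(\log n)^{-2\alpha\lambda}$, and the use of a large packing to prove it, appear in Meister (2016) for Hölder functional regression. Our contributions are the general-position theorem for the SDR oracle, the example valid for all kernels, and the matching exponents in Table 1.

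Section 2 describes the objective and the information loss. Section 3 studies the geometry of the oracle. Section 4 converts excess risk into information loss, Section 5 gives the minimax rates, and Section 6 concludes. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert norm and $\|U\|_p$ for the $L_p$ norm of $|U|$. A map on a cube is *smooth* if it extends to a $C^\infty$ map on $\mathbb R^d$. It is an *embedding* if, in addition, it is injective and has an injective derivative everywhere on the cube. Constants in $\lesssim$ and $\asymp$ may depend on the link, the criterion and other fixed parameters.

## 2 Functional nonlinear SDR and information loss

Let $X$ take values in $L_2([0,1])$ and $Y$ in a Polish space $H_Y$. A *criterion* is a bounded measurable map $\Psi$ from $H_Y$ into a separable real Hilbert space $\mathcal K$. For $\eta>0$ and $f\in\{L_2(P_X)\}^m$, the population training objective is
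$$
\mathcal E(f)=-\sum_{i=1}^m\|\operatorname{cov}\{f_i(X),\Psi(Y)\}\|^2+\eta\|\operatorname{var}\{f(X)\}-I_m\|_F^2 .
$$
Both objectives of CFY have this form. For GMDD with a finite Lévy measure $\mu$, take $\Psi(y)=(\cos s^\top y,\sin s^\top y)\in L_2(\mu)^2$. This gives a bounded kernel, as their generalization theory requires. For FCCov, $\Psi(y)$ is the defining indicator, viewed as a function of the two reference responses in $L_2(P_Y\otimes P_Y)$.

We measure the failure of (1) by the conditional mutual information
$$
\mathcal I(f)=E\,\mathrm{KL}\big(P_{Y\mid X}\,\big\|\,P_{Y\mid f(X)}\big).
$$
It vanishes exactly when $f$ is sufficient.

**Assumption 1.**

1. There is an index $Z=f_*(X)\in\mathcal Z=[0,1]^d$, with density bounded away from zero and infinity, such that $P_{Y\mid X}=G_Z$ for a family of laws $(G_z)$.
2. $\mathrm{KL}(G_z\|G_{z'})\lesssim|z-z'|^2$.
3. The map $\Phi(z)=\int\Psi\,dG_z$ is a smooth embedding.

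We call $(P_Z,(G_z))$ the *link*. Smoothness is imposed only on the link, and $f_*$ may be any measurable functional. Since $\Phi$ is injective, the central $\sigma$-field is $\sigma(Z)$. For example, conditions 2 and 3 hold for $Y=g(Z)+\varepsilon$ when $g$ is an embedding, $\varepsilon$ is nondegenerate Gaussian noise, and the GMDD measure $\mu$ has a positive density.

Define $A:\mathcal K\to L_2(P_X)$ by $Av=\langle\Phi(Z)-E\Phi(Z),v\rangle$, and put $M=AA^*$. Then $A^*f_i=\operatorname{cov}\{f_i(X),\Psi(Y)\}$. Let $\ell_1\ge\ell_2\ge\cdots\ge0$ be the eigenvalues of $M$. The *rank* of the link is the rank of $M$. Orthonormal eigenfunctions $h_i$ with $\ell_i>0$ lie in the range of $A$, so they are smooth functions of $Z$.

**Assumption 2.** $\ell_m>\ell_{m+1}$.

Under this assumption, the minimizer of $\mathcal E$ is unique up to an orthogonal transformation and a shift (Lemma 2). It is
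$$
f_0(X)=F(Z),\qquad F_i=\{1+\ell_i/(2\eta)\}^{1/2}h_i,\quad i\le m.\tag{2}
$$
The *oracle map* $F:\mathcal Z\to\mathbb R^m$ depends on the distribution only through the link. CFY use the same letter for the dimension in (1) and the number of outputs in their risk bounds. We keep the two separate.

## 3 Geometry of the oracle

### 3.1 General position

Consider the compact set of chords
$$
\mathcal C=\{(z,\rho,v):z\in\mathcal Z,\ z+\rho v\in\mathcal Z,\ \rho\ge0,\ |v|=1\}
$$
in the $2d$-dimensional manifold $\mathbb R^d\times\mathbb R\times S^{d-1}$. For a smooth map $F$, define
$$
\Delta F(z,\rho,v)=\int_0^1DF(z+s\rho v)v\,ds .
$$
When $\rho>0$, this equals $\{F(z+\rho v)-F(z)\}/\rho$. Thus $F$ is an embedding exactly when $\Delta F$ has no zero in $\mathcal C$.

**Definition 1.** The map $F$ is in *general position* if the differential of $\Delta F$ is surjective at each zero in $\mathcal C$, and its differential in $(z,v)$ alone is surjective at each such zero with $\rho=0$.

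For $m\ge2d+1$, surjectivity is impossible, so general position means that $F$ is an embedding.

There are two senses in which this condition is typical. In the first, the link varies. Fix $P_Z$ as in Assumption 1, and fix $P_Y$. Let $\mathcal P$ consist of the links $dG_z=\{1+R(z,\cdot)\}\,dP_Y$ such that $R:\mathcal Z\to L_\infty(P_Y)$ is smooth, $1+R$ is bounded away from zero, and $R$ has mean zero in each variable. Give $\mathcal P$ the $C^2$ topology. Call $\Psi$ *separating* if $\operatorname{cov}\{b(Y),\Psi(Y)\}\ne0$ for every bounded $b$ that is not almost surely constant. GMDD is separating when $\mu$ has a positive density.

In the second sense, the link is fixed and the criterion varies. For an orthonormal basis $(e_i)$ of $\mathcal K$, enumerate the operators $e_i\otimes e_j+e_j\otimes e_i$, $i\le j$, as $E_1,E_2,\ldots$. For $0<\tau<1$, set
$$
\Xi=\tau\sum_{l\ge1}2^{-l-1}\vartheta_lE_l,\qquad \vartheta_l\ \text{independent and uniform on }[-1,1].
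$$
Replacing $\Psi$ by $(I+\Xi)^{1/2}\Psi$ changes the dependence term in $\mathcal E$ by a factor between $1-\tau$ and $1+\tau$.

**Theorem 1.** *Let $m\ge d$.*

*(i) Suppose that $\Psi$ is separating and $\dim L_2(P_Y)\ge\max(2d,m)+2$. The links for which Assumptions 1 and 2 hold and $F$ is in general position form an open dense subset of $\mathcal P$.*

*(ii) Fix any link satisfying Assumption 1 with rank at least $m$. With probability one, Assumptions 1 and 2 hold for the criterion $(I+\Xi)^{1/2}\Psi$, and its oracle map is in general position.*

Part (ii) covers structured models, such as additive regressions, about which a statement on an open dense set says nothing. The perturbation requires no knowledge of the link.

### 3.2 Crossings

General position allows self-intersections when $m\le2d$.

**Definition 2.** A *crossing* of $F$ is a pair of distinct interior points $z,z'$ such that $F(z)=F(z')$, both $DF(z)$ and $DF(z')$ are injective, and their ranges together span $\mathbb R^m$.

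One might hope to remove crossings by tuning the kernel. The next result shows that this can be impossible even when the link is known.

**Theorem 2.** *Suppose that $\dim L_2(P_Y)\ge2d+2$.*

*(i) There is a link in $\mathcal P$ that satisfies Assumption 1 for every separating criterion and has the following property. For each $d\le m\le2d$ and each bounded $b:H_Y\to\mathbb R^m$, the map $z\mapsto\int b\,dG_z$ has a crossing whenever its covariance under $P_Z$ is nonsingular. In particular, for these $m$, the oracle map of every criterion satisfying Assumption 2 has a crossing.*

*(ii) For each separating criterion and each $d\le m\le2d$, there is a nonempty open subset of $\mathcal P$ on which Assumptions 1 and 2 hold, and $F$ is in general position and has a crossing.*

A scalar response suffices, as does a label with $2d+2$ classes. The difficulty also occurs in ordinary Gaussian regression.

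**Proposition 1.** *Use GMDD with a finite Lévy measure that has a positive density. Let $\varepsilon$ be nondegenerate Gaussian noise independent of $X$, and break any ties in (2) arbitrarily.*

*(i) If $Y=Z+\varepsilon$ and $Z=f_*(X)$ has a positive density on all of $\mathbb R^d$, then the oracle with $d$ outputs is not sufficient.*

*(ii) For each $P_Z$ as in Assumption 1, there is an embedding $g:\mathcal Z\to\mathbb R^{2d+1}$ such that the oracle map for $Y=g(Z)+\varepsilon$ has a crossing for every $d\le m\le2d$.*

For such kernels, part (i) includes the linear Model I of CFY with a Gaussian predictor.

Appendix B.5 records two further consequences of the construction. First, if $P_Y$ has infinite support, no finite $m$ gives sufficiency for all smooth links. Second, a link with crossings can have the same eigenvalues $\ell_i$ as a link for which $d$ outputs already give an embedding. A rule based only on these eigenvalues, such as the cumulative ratio used by CFY, cannot tell the two apart.

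## 4 From excess risk to information loss

Write $k=m-d$ for the number of extra outputs. For $2\le p\le\infty$, put
$$
\beta_m(p)=\begin{cases}\min\{2,\ kp/(k+p)\},&d\le m\le2d,\\[2pt] 2,&m\ge2d+1,\end{cases}
\qquad \theta_m=\frac{\beta_m(2)}2 .
$$
At $p=\infty$, read $p/(k+p)$ as $1$. Thus $\theta_m=k/(k+2)$ for $m\le2d$, and $\theta_m=1$ for $m\ge2d+1$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $m\ge d$ and $2\le p\le\infty$.*

*(i) If $m\ge d+1$ and $F$ is in general position, then $f_0$ is sufficient. Moreover, every $f\in\{L_2(P_X)\}^m$ satisfies*
$$
\mathcal I(f)\lesssim\|f-f_0\|_p^{\beta_m(p)},\qquad
\mathcal I(f)\lesssim\{\mathcal E(f)-\mathcal E(f_0)\}^{\theta_m}.
$$

*(ii) Suppose that $F$ has a crossing or that $m\ge2d+1$. For each sufficiently small $\epsilon>0$, there is a $2$-Lipschitz map $\psi:\mathcal Z\to\mathcal Z$ such that $f=F\circ\psi\circ f_*$ satisfies*
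$$
\|f-f_0\|_p\le\epsilon,\qquad \mathcal E(f)-\mathcal E(f_0)\lesssim\epsilon^2,\qquad \mathcal I(f)\gtrsim\epsilon^{\beta_m(p)} .
$$
*If $m=d$, then also $\mathcal I(f_0)>0$.*

The proof explains the exponent. Indices within distance $t$ of a self-intersection have mass of order $t^k$. Merging the two sheets there costs $O(t^{k+2})$ in excess risk, but destroys a constant amount of information on that mass. If $f_*$ is Hölder, the maps in part (ii) are Hölder with the same exponent and uniformly bounded constants.

By Jensen's inequality, part (i) turns an expected excess-risk bound $\delta_n$ into an expected information loss $O(\delta_n^{\theta_m})$. For example, when Theorem 6 of CFY applies with $m$ outputs and the conditions of part (i) hold, their estimator $\hat f$ satisfies
$$
E\,\mathcal I(\hat f)\lesssim\big\{(\log n)^{-2\alpha\lambda}(\log\log n)^{4\alpha\lambda}\big\}^{\theta_m}.
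$$
Under the conditions of part (ii), no larger power follows from excess risk alone.

## 5 Minimax analysis

Theorem 3 leaves open whether a different procedure could avoid the loss near a crossing. We now answer this under the type of assumption made by CFY: the curves are regular and the oracle is Hölder.

Fix the link, the criterion and $m$. For $\alpha>0$, $0<\lambda\le1$ and $2\le q\le\infty$, let $\mathcal M_q$ consist of the laws of $(X,Y)$ that have this link for some measurable $f_*$ and satisfy the following assumption.

**Assumption 3.**

1. On a set of $P_X$-probability one, $|f_0(x)-f_0(x')|\le C_f\|x-x'\|^\lambda$.
2. If $q=\infty$, then $\|X\|_{B^\alpha_{2,\infty}}\le1$ almost surely. If $q<\infty$, then $E\|X\|^2<\infty$ and the centered principal component scores satisfy $\|\xi_i\|_q\le i^{-\alpha-1/2}$, for some choice of eigenbasis.

The case $q=\infty$ is the input class of Theorems 2 and 6 of CFY. The case $q=2$ is the eigenvalue condition of their Theorem 4, with $a=2\alpha+1$. Their Theorem 8 adds a fourth-moment condition, which implies the case $q=4$ up to a constant. We do not impose the further conditions of that theorem.

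A minimax formulation must require that the retained information can be used, since any measurable injection of curves into $\mathbb R$ has zero information loss. We therefore consider
$$
\mathcal R_n=\inf_{\hat G}\ \sup_{\mathcal M_q}\ E\,\mathrm{KL}\big(P_{Y\mid X}\,\big\|\,\hat G_X\big).
$$
Here $X$ is a new curve, and $\hat G_X$ is a predictive distribution computed from $X$ and $n$ independent training pairs. This includes every encoder and network followed by any prediction rule.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $m\ge d$, that $F$ is in general position, and that $F$ has a crossing if $m\le2d$. For every sufficiently large fixed $C_f$,*
$$
\mathcal R_n\asymp(\log n)^{-\alpha\lambda\,\beta_m(q/\lambda)}\qquad(n\to\infty).
$$
*The lower bound also holds when each curve is observed at any number of noisy locations.*

Theorems 1 and 2 supply open sets of links that meet these hypotheses. The Besov column of Table 1 follows from $\beta_m(\infty)=\min(k,2)$, and the last column follows from $\beta_m(2)=2\theta_m$.

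For $m=d$, no procedure is uniformly consistent, although CFY show on the Besov ball that the excess risk can tend to zero. For $m=d+1$, the best prediction rate on that ball is the square root of their excess-risk rate, apart from iterated logarithms.

The number $m$ plays different roles in the two theorems. Theorem 3 concerns one distribution, whose index may even be linear. In Theorem 4, increasing $m$ strengthens the hypothesis, because more eigenfunctions are required to be Hölder. The theorem identifies how many must be regular before the full rate becomes attainable by any method.

## 6 Conclusion

For smooth links, unbiasedness of GMDD-Net and FCCov-Net can typically be strengthened to sufficiency by adding one output. In the presence of crossings, two extra outputs are needed to preserve the squared uniform approximation rate, and $2d+1$ outputs are needed to preserve an excess-risk rate. A change of kernel cannot improve these thresholds in general.

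Our constants depend on the link and are not uniform over $\mathcal P$. The minimax upper bound uses complete curves and, in its last step, the fixed link. We do not treat nonsmooth links or the choice of $m$ from data.

## Appendix A. Basic inequalities

Since $\Delta\Phi$ has no zero on the compact set $\mathcal C$, we have $\|\Phi(z)-\Phi(z')\|\asymp|z-z'|$. For $w\in\mathcal K$, let $\zeta(w)$ be a measurable minimizer of $\|\Phi(z)-w\|$ over $\mathcal Z$. The triangle inequality gives $|z-\zeta(w)|\lesssim\|\Phi(z)-w\|$. By Pinsker's inequality and the boundedness of $\Psi$, every probability law $G$ satisfies
$$
\mathrm{KL}(G_z\|G)\gtrsim\Big\|\Phi(z)-\int\Psi\,dG\Big\|^2\gtrsim\Big|z-\zeta\Big(\int\Psi\,dG\Big)\Big|^2.\tag{3}
$$

**Lemma 1.** *Under Assumption 1, $\mathcal I(f)\asymp\inf_{\hat z}E|Z-\hat z(f(X))|^2$, where $\hat z$ ranges over measurable maps into $\mathcal Z$.*

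*Proof.* For the lower bound, apply (3) with $G=P_{Y\mid f(X)}$. Among predictive laws that depend only on $f(X)$, this conditional law minimizes the expected divergence. Hence $\mathcal I(f)\le E\,\mathrm{KL}(G_Z\|G_{\hat z(f(X))})$, and Assumption 1 gives the upper bound. ∎

The next lemma is a standard eigengap argument. Related statements for FCCov appear in Yuan, Wang and Yu (2026).

**Lemma 2.** *Under Assumption 2, the map (2) minimizes $\mathcal E$, uniquely up to an orthogonal transformation and a shift. For every $f$, some affine function $U$ of $f(X)$ satisfies*
$$
\|U-F(Z)\|_2^2\lesssim\mathcal E(f)-\mathcal E(f_0).
$$
*If $\|f-f_0\|_2\le1$, then $\mathcal E(f)-\mathcal E(f_0)\lesssim\|f-f_0\|_2^2$.*

*Proof.* Center $f$. Let $\Pi_f$ project onto the span of its components, which has dimension $m'\le m$. Put $T=\sum_if_i\otimes f_i$ and $B=\Pi_f\{I+M/(2\eta)\}\Pi_f$. Then
$$
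\mathcal E(f)=\eta\big(\|T-B\|_{HS}^2+m-\|B\|_{HS}^2\big)\ge-\sum_{i\le m'}\Big(\tilde\ell_i+\frac{\tilde\ell_i^2}{4\eta}\Big),
$$
where $\tilde\ell_i\le\ell_i$ are the eigenvalues of $\Pi_fM\Pi_f$. Direct calculation gives $\mathcal E(f_0)=-\sum_{i\le m}\{\ell_i+\ell_i^2/(4\eta)\}$. Therefore
$$
\mathcal E(f)-\mathcal E(f_0)\ge\sum_{i\le m}\ell_i-\operatorname{tr}(M\Pi_f)\ge(\ell_m-\ell_{m+1})\sum_{i\le m}\|h_i-\Pi_fh_i\|_2^2 .
$$
Take $U_i=\Pi_fF_i$. At a minimizer, $\Pi_f$ projects onto the span of $h_1,\ldots,h_m$ and $T=B$, which gives uniqueness. The last claim holds because $\mathcal E$ is a continuous polynomial of degree four on $\{L_2(P_X)\}^m$ whose derivative vanishes at $f_0$. ∎

## Appendix B. Proofs for Section 3

We use the parametric transversality theorem (Guillemin and Pollack, 1974, Section 2.3) in the following form. Let $H(\vartheta,c)$ be a smooth map into $\mathbb R^m$ on a product of finite-dimensional manifolds without boundary. If its differential is surjective at every zero, then the same is true of $H(\vartheta,\cdot)$ for almost every $\vartheta$.

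**Lemma 3.** *General position is a $C^2$-open property, and having a crossing is a $C^1$-open property. Both are preserved by invertible affine maps of $\mathbb R^m$. For any smooth $F$ and almost every $m\times d$ matrix $\Theta$, the map $F(z)+\Theta z$ is in general position.*

*Proof.* The values and first derivatives of $\Delta F$ on $\mathcal C$ depend continuously on $F\in C^2(\mathcal Z)$. Compactness gives the first claim. A crossing is a zero of $F(z)-F(z')$ with surjective differential. It persists by the inverse function theorem, and the rank conditions are open. Affine invariance is immediate.

Adding $\Theta z$ to $F$ adds $\Theta v$ to $\Delta F$, and $\Theta\mapsto\Theta v$ is surjective. Apply transversality on $\mathbb R^d\times\mathbb R\times S^{d-1}$ and on its submanifold $\{\rho=0\}$. ∎

### B.1 Proof of Theorem 1(i)

Every link in $\mathcal P$ satisfies condition 2 of Assumption 1, since KL is bounded by the $\chi^2$ divergence.

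*Openness.* The map $\Phi$ depends continuously on $R$ in $C^2$, so the embedding property and the eigengap are open. Under the gap, the leading $m$-dimensional eigenspace of $A^*A$ has a basis $v_1,\ldots,v_m$ that is locally continuous in $R$. Up to an invertible affine map, $F=(\langle\Phi,v_i\rangle)_{i\le m}$. Lemma 3 now gives openness.

*Density.* Approximate $R$ in $C^2$ by its Bernstein polynomials in $z$, and subtract their $P_Z$-means. It is thus enough to treat
$$
R(z,y)=\sum_{l=1}^Lg_l(z)b_l(y),\tag{4}
$$
with centered smooth $g_l$ and centered, bounded, linearly independent $b_l$. By adding terms with $g_l=0$, we may assume $L\ge\max(2d,m)+1$.

Since $\Psi$ is separating, a change of basis makes the vectors $\operatorname{cov}\{b_l(Y),\Psi(Y)\}$ orthonormal. Then $\Phi-E\Phi(Z)$ is an isometric image of $g=(g_1,\ldots,g_L)$, and
$$
M=\sum_{l\le L}g_l\otimes g_l.\tag{5}
$$

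An arbitrarily small perturbation makes the eigenvalues of $\operatorname{var}g(Z)$ positive and distinct. To see this, take a centered smooth $\tilde g$ with that property. The determinant times the discriminant of $\operatorname{var}(g+s\tilde g)(Z)$ is a nonzero polynomial in $s$. After rotating $g$ and $b$ together, the covariance is a diagonal matrix $\Lambda$ with strictly decreasing positive entries.

By Lemma 3, there are arbitrarily small $\Theta$ such that both $g+\Theta z$ and its first $m$ coordinates are in general position. The full map is then an embedding, because $L\ge2d+1$. Center it and apply Gram–Schmidt, rescaling to restore the covariance $\Lambda$. This triangular correction tends to the identity with $\Theta$ and preserves both properties. By (5), the first $m$ coordinates are now multiples of the leading eigenfunctions. Small perturbations keep $1+R$ bounded away from zero. ∎

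### B.2 Proof of Theorem 1(ii)

Work in the open unit ball of symmetric Hilbert–Schmidt operators. Put $W=I+\Xi$ and $M_\Xi=AWA^*$. Since $W$ is positive and invertible, Assumption 1 and the rank are unchanged. Spectral projections for isolated groups of eigenvalues are smooth in $\Xi$.

We use the following consequence of Fubini's theorem and separability. A Borel set has probability zero if each of its points has a neighborhood in which the set has Lebesgue-null sections parallel to the span of some finite collection of the $E_l$.

*The eigengap.* For $i\le m<i'$, let $\mathcal N_{i,i'}$ be the set on which the eigenvalues equal to the $m$th are exactly those numbered $i,\ldots,i'$. Fix $\Xi_0\in\mathcal N_{i,i'}$ and two orthonormal eigenfunctions $h,h'$ from this group. For nearby $\Xi$, project them onto the spectral subspace of the group and orthonormalize, obtaining $h_\Xi,h'_\Xi$.

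The smooth function $\langle h_\Xi,M_\Xi h'_\Xi\rangle$ vanishes on $\mathcal N_{i,i'}$. Its derivative at $\Xi_0$ in direction $\dot\Xi$ is $\langle A^*h,\dot\Xi A^*h'\rangle$. Both $A^*h$ and $A^*h'$ are nonzero, so this derivative is nonzero in some direction $E_l$. Locally, each line in that direction contains at most one zero. Each $\mathcal N_{i,i'}$ is therefore null, and the gap holds almost surely.

*General position.* Fix $\Xi_0$ at which the gap holds. For the rest of the proof, $\ell_i$ and $h_i$ refer to $M_{\Xi_0}$. Let $\Pi_\Xi$ be the leading spectral projection of rank $m$, and set
$$
v_i(\Xi)=WA^*\Pi_\Xi h_i,\qquad F_i^\Xi=Av_i(\Xi)=M_\Xi\Pi_\Xi h_i .
$$
Near $\Xi_0$, the map $F^\Xi$ is jointly smooth in $(\Xi,z)$ and is an invertible linear image of the oracle map. Write $v_i=v_i(\Xi_0)$, so that $Av_i=\ell_ih_i$, and put $\Pi^\perp=I-\Pi_{\Xi_0}$. Differentiating $M_\Xi\Pi_\Xi=\Pi_\Xi M_\Xi$ at $\Xi_0$ gives
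$$
\Pi^\perp\dot F_i=\ell_i(\ell_i-M_{\Xi_0})^{-1}\Pi^\perp A\dot\Xi A^*h_i,\tag{6}
$$
where the inverse is taken on the range of $\Pi^\perp$.

Let $c\in\mathcal C$ be a zero of $\Delta F^{\Xi_0}$, so that $\langle\Delta\Phi(c),v_l\rangle=0$ for $l\le m$. Since $\Delta\Phi(c)\ne0$, we can choose $u_1,\ldots,u_m\in\mathcal K$ with arbitrary prescribed values of $\langle\Delta\Phi(c),u_i\rangle$. Subtracting combinations of the $v_l$ leaves these values unchanged and makes each $Au_i$ orthogonal to $h_1,\ldots,h_m$. Put
$$
w_i=u_i-\ell_i^{-1}(I+\Xi_0)A^*Au_i,\qquad
\dot\Xi=\sum_{l\le m}\ell_l^{-1}(w_l\otimes v_l+v_l\otimes w_l).
$$
Then $A\dot\Xi A^*h_i=Aw_i=(I-M_{\Xi_0}/\ell_i)Au_i$, and (6) gives $\Pi^\perp\dot F_i=Au_i$. This is an identity between smooth functions, so it holds throughout $\mathcal Z$. Since $\Delta h_l(c)=0$ for $l\le m$, we obtain $\Delta\dot F_i(c)=\langle\Delta\Phi(c),u_i\rangle$. The derivative of $\Delta F^\Xi(c)$ in $\Xi$ is therefore surjective.

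The $E_l$ have dense span and $\mathcal C$ is compact. Hence one finite collection of these directions gives surjectivity at all zeros in $\mathcal O\times\mathcal U$, for some open neighborhoods $\mathcal O$ of $\Xi_0$ and $\mathcal U$ of $\mathcal C$. On each section of $\mathcal O$ in these directions, apply transversality on $\mathcal U$ and on $\mathcal U\cap\{\rho=0\}$. General position fails only on a null subset of each section. ∎

### B.3 Proof of Theorem 2

Let $L=2d+1$. For $d\le m\le2d$, the $m\times L$ matrices $B$ with orthonormal rows form a compact set. For each such $B$, choose $L\times d$ matrices $S,S'$ such that $BS$ and $BS'$ are injective and their ranges span $\mathbb R^m$. The same pair works near $B$. Thus finitely many pairs $(S_j,S'_j)$ serve all $B$ and all these $m$.

Choose distinct interior points $z_j,z'_j$. Take a smooth $g:\mathcal Z\to\mathbb R^L$ that equals $S_j(z-z_j)$ near $z_j$ and $S'_j(z-z'_j)$ near $z'_j$. Every $Bg$ has a crossing. By Lemma 3 and compactness, this remains true throughout a $C^1$ neighborhood of $g$.

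Use Lemma 3 to replace $g$ by an embedding in that neighborhood, and center it. Affine invariance gives
$$
Bg\ \text{has a crossing for every }m\times L\text{ matrix }B\text{ of rank }m,\quad d\le m\le2d.\tag{7}
$$
Property (7) is $C^1$-open and is invariant under invertible linear changes of $g$.

Choose centered, bounded, linearly independent $b_1,\ldots,b_L$. Scale $g$ so that (4) defines a link in $\mathcal P$. For a separating criterion, $\Phi$ is an injective affine image of $g$, so Assumption 1 holds. Every map $\int b\,dG_z$ equals $Bg(z)$ plus a constant, and a nonsingular covariance forces $B$ to have rank $m$. Oracle maps have this form because their components lie in the range of $A$. This proves (i).

For (ii), apply the density argument of B.1 to this link, keeping the span of the $b_l$ fixed. It gives the gap and general position, while (7) persists. All the required properties are open in $\mathcal P$, by B.1 and Lemma 3. ∎

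### B.4 Proof of Proposition 1

In complex notation, $\Gamma(y)=E\Psi(y+\varepsilon)$ is the function $s\mapsto e^{is^\top y}Ee^{is^\top\varepsilon}$. The map $\Gamma$ is smooth, has an injective derivative, and takes linearly independent values at distinct points.

(i) Here $\Phi=\Gamma$, so $M$ has infinite rank. Each component of $F$ is a constant plus the real part of the Fourier transform of an integrable function. Thus $F$ is smooth and has a limit $F_\infty$ as $|z|\to\infty$. Sufficiency would make $Z$ a function of $F(Z)$ almost surely, so $F$ would be injective on a set of full Lebesgue measure.

If $\det DF\equiv0$, then $F$ has constant rank less than $d$ on some open set. The constant rank theorem and Fubini's theorem rule out such injectivity.

Otherwise, Sard's theorem gives an attained regular value $u\ne F_\infty$. On a large ball, the degree of $F$ at $u$ is zero, because the boundary is mapped close to $F_\infty$. So $u$ has at least two regular preimages. Two disjoint open sets are then mapped diffeomorphically onto the same open set, which again rules out injectivity on a set of full measure.

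(ii) Take the centered embedding $g$ in (7), and let $Y=\tau g(Z)+\varepsilon$. As $\tau\to0$, the map $\tau^{-1}\{\Phi-E\Phi(Z)\}$ converges in $C^1$ to $D\Gamma(0)g$. Its covariance converges to an operator of rank $2d+1$.

Along any sequence $\tau\to0$, the $m$ leading unit eigenvectors of these covariances have a subsequence that converges to orthonormal vectors in the range of $D\Gamma(0)$. After rescaling its coordinates, $F$ then converges in $C^1$ to $Bg$ with $B$ of rank $m$. By (7) and Lemma 3, $F$ has a crossing for all small $\tau$. ∎

### B.5 Exceptional links and eigenvalue rules

Fix a separating criterion and use (4) with the normalization leading to (5).

For any $m$, choose a centered smooth $h:\mathcal Z\to\mathbb R^m$ that has identity covariance and is constant on a ball. Let $\tilde z$ be the residual of $z$ after least-squares projection on $1,h_1,\ldots,h_m$. Then $g=\tau(h,\tau\tilde z)$ is an embedding. For small $\tau$, it defines a link whose leading eigenspace is spanned by $h$. By Lemma 1, the oracle with $m$ outputs is insufficient.

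Next, let $\Lambda$ be a diagonal matrix of size $2d+1$ with strictly decreasing positive entries. A linear change gives the map in (7) covariance $\Lambda$. Gram–Schmidt applied to polynomials gives another centered map with covariance $\Lambda$, whose first $d$ coordinates are an invertible affine function of $z$. Multiply both maps by the same small constant. The two resulting links have the same eigenvalues.

## Appendix C. Proof of Theorem 3

**Lemma 4.** *Let $m\ge d+1$, let $F$ be in general position, and let $\hat z(u)$ be a measurable minimizer of $|F(z)-u|$ over $\mathcal Z$. For $2\le p\le\infty$, every random vector $U$ with $\|U-F(Z)\|_p\le\epsilon$ satisfies*
$$
E|\hat z(U)-Z|^2\lesssim\epsilon^{\beta_m(p)} .
$$

*Proof.* We may assume $0<\epsilon\le1$. Put $e=|U-F(Z)|$ and $D=|\hat z(U)-Z|$. Then $|F(\hat z(U))-F(Z)|\le2e$. If $m\ge2d+1$, then $|\Delta F|$ is bounded below on $\mathcal C$, so $D\lesssim e$ and we are done.

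Let $m\le2d$. Let $\mathcal B(s,\rho)$ be the set of starting points of chords in $\mathcal C$ that have length at most $\rho$ and $|\Delta F|\le s$. We claim that
$$
P\{Z\in\mathcal B(s,\rho)\}\lesssim s^k(\rho+s).\tag{8}
$$
It suffices to consider small $s$. By general position, the zeros of $\Delta F$ in $\mathcal C$ are covered by finitely many bounded bi-Lipschitz charts in which $\Delta F$ gives the first $m$ coordinates. In each chart, either the chord length is bounded below, or it is an additional coordinate. For small $s$, these charts contain all chords with $|\Delta F|\le s$.

In a chart of the first kind, the relevant chords are covered by $O(s^{-(2d-m)})$ balls of radius $O(s)$, and there are none unless $\rho\gtrsim1$. In a chart of the second kind, $O\{s^{-(2d-m-1)}(1+\rho/s)\}$ balls suffice. Each ball projects onto a set of starting points of volume $O(s^d)$. This proves (8).

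Consider the dyadic values $\rho=2^l\epsilon\le2\sqrt d$, $l\ge1$, and put $x=\epsilon/\rho$. If $\rho/2<D\le\rho$, the chord from $Z$ to $\hat z(U)$ has $|\Delta F|\le4e/\rho$. For $p<\infty$, (8) and Markov's inequality give
$$
P(\rho/2<D\le\rho)\lesssim s^k\rho+s^{k+1}+(x/s)^p .
$$
Take $s=\min\{(x^p/\rho)^{1/(k+p)},\,x^{p/(k+1+p)}\}$, and write $\gamma_j=jp/(j+p)$. Then
$$
P(\rho/2<D\le\rho)\lesssim\rho^{p/(k+p)}x^{\gamma_k}+x^{\gamma_{k+1}} .
$$
For $p=\infty$, the same bound follows from (8) with $s=4x$.

Let $\beta=\min(2,\gamma_k)$. Since $\rho\lesssim1$ and $x\le1$,
$$
ED^2\lesssim\epsilon^2+\epsilon^\beta\sum_\rho\big(\rho^{p/(k+p)}+x^{\gamma_{k+1}-\beta}\big).
$$
Both sums are bounded geometric series, because $\gamma_{k+1}>\beta$. ∎

Lemmas 1 and 4 give the first inequality in Theorem 3(i). For the second, take $p=2$ and use the vector $U$ from Lemma 2. Taking $f=f_0$ gives sufficiency.

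The lower bounds use two arrangements of small balls.

**Lemma 5.** *For all small $t>0$, there are pairs $(z_j,z'_j)$, $j\le J$, whose $2J$ balls of radius $2t$ are disjoint and lie in $\mathcal Z$, with*

*(a) $Jt^d\asymp1$ and $|z_j-z'_j|=5t$.*

*If $F$ has a crossing, they can instead be chosen with*

*(b) $Jt^d\asymp t^k$, $F(z_j)=F(z'_j)$ and $|z_j-z'_j|\asymp1$.*

*Proof.* For (a), pair neighboring points of a grid of mesh $5t$. For (b), the set $\{(z,z'):F(z)=F(z')\}$ is a manifold of dimension $2d-m=d-k$ near the crossing. Its tangent vectors satisfy $DF(z)u=DF(z')u'$, so $u=0$ exactly when $u'=0$. Both coordinate projections are therefore locally bi-Lipschitz. Take a grid of mesh $Ct$ in a small chart, with $C$ large. If $k=d$, take the crossing itself. ∎

To prove Theorem 3(ii), define $\psi$ radially in each of the $2J$ balls, sending radius $s\le2t$ to radius $2(s-t)_+$. Let $\psi$ be the identity elsewhere. It is $2$-Lipschitz, moves points by at most $t$, and collapses each inner ball of radius $t$ to its center.

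In arrangement (a), $\|f-f_0\|_p\lesssim t$. Every decoder is constant on each inner ball, so Lemma 1 gives $\mathcal I(f)\gtrsim t^2$.

In arrangement (b), $\|f-f_0\|_p\lesssim t^{1+k/p}$. Every decoder takes a single value on the two inner balls of a pair. Its error is bounded below on at least one of them, so $\mathcal I(f)\gtrsim Jt^d\asymp t^k$.

Take $t=c\epsilon$ in (a) or $t=c\epsilon^{p/(k+p)}$ in (b), with $c$ small, and use the available arrangement that gives the larger bound. Lemma 2 bounds the excess risk.

Finally, let $m=d$. A crossing gives two separated open sets that $F$ maps diffeomorphically onto the same open set. By a change of variables, the mean squared error of every decoder is bounded below by a positive constant. Hence $\mathcal I(f_0)>0$. ∎

## Appendix D. Proof of Theorem 4

Put $p=q/\lambda$, $\epsilon_n=(\log n)^{-\alpha\lambda}$ and $\beta=\beta_m(p)$.

### D.1 Lower bound

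*A set of keys.* Let $r$ be a power of two with $C\log n\le r<2C\log n$. Multiply each of $n$ independent uniform sign vectors, coordinatewise, by the rows of an $r\times r$ Hadamard matrix and by their negatives.

Two vectors from the same group differ in at least $r/2$ places. Two from different groups differ in fewer than $r/4$ places with probability at most $e^{-r/8}$. For large $C$, a union bound gives a set $\Omega\subset\{\pm1\}^r$ of $2rn$ vectors with all Hamming distances at least $r/4$. It is closed under negation. A uniform element of $\Omega$ has mean zero and identity covariance.

*The alternatives.* Take either arrangement of Lemma 5. Let $\nu$ be the uniform law on $\bigcup_jB(z_j,t)$, and let $\chi$ translate each $B(z_j,t)$ onto $B(z'_j,t)$. In both arrangements,
$$
|F(\chi(z))-F(z)|\lesssim t.\tag{9}
$$
Let $c_Z>0$ be a lower bound for the density of $Z$, and let $w$ be $c_Z$ times the volume of $\bigcup_jB(z_j,t)$. Then
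$$
P_Z=(1-w)P^\circ+\tfrac w2(\nu+\nu\circ\chi^{-1}),
$$
where $P^\circ$ is a probability law and $(1-w)P^\circ$ has density at least $c_Z/2$.

With probability $1-w$, draw $V\sim P^\circ$ and set $K=0$. Otherwise, draw $V\sim\nu$ and, independently, $K$ uniformly from $\Omega$. With $\varphi_i(u)=\sqrt2\cos(\pi iu)$ and a small fixed $c_0>0$, define
$$
X=c_0\sum_{i\le d}V_i\varphi_i+t^{1/\lambda}r^{-1/2}\sum_{i\le r}K_i\varphi_{d+i}.
$$
For each odd function $\sigma:\Omega\to\{\pm1\}$, put $Z=\chi(V)$ if $K\ne0$ and $\sigma(K)=-1$, and put $Z=V$ otherwise. Draw $Y$ from $G_Z$. Then $Z$ is a function of $X$ and has law $P_Z$. All these alternatives have the prescribed link and the same law of $X$.

*The Hölder condition.* For a fixed key, $F(Z)$ is Lipschitz in $V$, uniformly in $t$. This is immediate when $Z=V$ and within each ball. Between different balls, it follows from (9), since they are at least $2t$ apart.

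Curves $x,x'$ with different keys satisfy $\|x-x'\|\ge t^{1/\lambda}$. By (9),
$$
|f_0(x)-f_0(x')|\lesssim|V-V'|+t\lesssim\|x-x'\|^\lambda .
$$
So condition 1 of Assumption 3 holds with a constant independent of $n$.

*Regularity of the curves.* Take $t=c\epsilon_n$ in arrangement (a), where $w\asymp1$. Take $t=c\epsilon_n^{p/(k+p)}$ in arrangement (b), where $w\asymp t^k$. In both cases,
$$
w^{1/q}t^{1/\lambda}\le c_1(d+r)^{-\alpha},
$$
and $c_1$ can be made arbitrarily small through $c$.

Suppose $q=\infty$. By Bernstein's inequality for trigonometric polynomials, the Besov norm of the key term is $O\{(d+r)^\alpha t^{1/\lambda}\}$. Hence $X$ lies in the unit ball when $c_0$ and $c_1$ are small.

Suppose $q<\infty$. The key coordinates are uncorrelated with each other and with $V$, and $\operatorname{var}V$ is bounded below. For large $n$, the first $d$ scores therefore come from $V$, and they are bounded by $c_0\sqrt d$. The next $r$ scores are the key coefficients, with $L_q$ norm $w^{1/q}t^{1/\lambda}r^{-1/2}$. All other scores vanish. The required bounds hold when $c_0$ and $c_1$ are small.

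*The risk.* Choose $\sigma$ uniformly among odd functions. The new curve has $K\ne0$ with probability $w$. Given such a key, neither $K$ nor $-K$ occurs in the training sample with probability at least $1-1/r$. On that event, $Z$ is equally likely to be $V$ or $\chi(V)$, given the training data and the new curve. By (3), every predictor has Bayes risk at least a constant times
$$
w\min_j|z_j-z'_j|^2 .
$$
This has order $\epsilon_n^2$ in (a) and $\epsilon_n^{kp/(k+p)}$ in (b). Thus $\mathcal R_n\gtrsim\epsilon_n^\beta$. The argument allows randomized predictors. It therefore covers discrete noisy observations, which can be simulated from complete curves.

### D.2 Upper bound

For $m=d$, predict with any fixed $G_z$. Now let $m\ge d+1$ and $n_0=\lfloor\sqrt n\rfloor$.

*The estimator.* Let $\iota(x)$ index the nearest of $X_1,\ldots,X_{n_0}$ to $x$, with ties broken by the smallest index. Let $\hat\Phi_j$ be the average of $\Psi(Y_i)$ over those $i>n_0$ with $\iota(X_i)=j$, and let it be zero if there are none. Predict with $G_z$ at $z=\zeta(\hat\Phi_{\iota(X)})$. By Assumption 1, it suffices to prove
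$$
E\|\hat\Phi_{\iota(X)}-\Phi(Z)\|^2\lesssim\epsilon_n^\beta.\tag{10}
$$

*The nearest curve.* For $q<\infty$, expand $x-EX$ in the principal component basis. For $q=\infty$, expand $x$ in a sufficiently regular wavelet basis on the interval (Cohen, Daubechies and Vial, 1993). Let $x^{(l)}$ collect the coefficients with indices in $[2^l,2^{l+1})$. Minkowski's inequality in the first case, and the wavelet characterization of $B^\alpha_{2,\infty}$ in the second, give $\|X^{(l)}\|_q\lesssim2^{-l\alpha}$.

For an integer $l_0$, define
$$
S(x)=1+\sum_{l\le l_0}2^{l\alpha-(l_0-l)}|x^{(l)}|+2^{l_0\alpha}\sum_{l>l_0}|x^{(l)}| .
$$
Then $\|S(X)\|_q\lesssim1$. On $\{S\le u\}$, cover block $l\le l_0$ at radius $u2^{-l_0\alpha-(l_0-l)}$. By the volumetric bound, the logarithm of the number of balls needed is $O\{2^l(l_0-l+1)\}$. Hence $\{S\le u\}$ is covered by $\exp(C2^{l_0})$ balls of radius $O(u2^{-l_0\alpha})$.

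Choose $2^{l_0}\asymp\log n$ so that this number is at most $n^{1/8}$. Use the covers to partition each shell $\{u-1<S\le u\}$, for integers $1\le u\le n^{1/8}$. This gives at most $n^{1/4}$ cells.

The new curve lies outside these cells with probability $O(n^{-1/8})$. It lies in a cell containing none of $X_1,\ldots,X_{n_0}$ with probability at most $n^{1/4}/n_0$. Thus, on an event $\mathcal G$ of probability $1-O(n^{-1/8})$,
$$
|F(Z_{\iota(X)})-F(Z)|\le C_f\|X_{\iota(X)}-X\|^\lambda\lesssim S(X)^\lambda\epsilon_n .
$$

*Bias and variance.* Let $U=F(Z_{\iota(X)})$ on $\mathcal G$ and $U=F(Z)$ elsewhere. Since $p\lambda=q$, we have $\|U-F(Z)\|_p\lesssim\epsilon_n$. Lemma 4 gives
$$
E|\hat z(F(Z_{\iota(X)}))-Z|^2\lesssim\epsilon_n^\beta+n^{-1/8}\lesssim\epsilon_n^\beta .
$$
Given the first $n_0$ curves, this approximation to $Z$ is constant on each set $\{\iota=j\}$. Let $\bar\Phi_j$ be the conditional mean of $\Phi(Z)$, equivalently of $\Psi(Y)$, on that set. Conditional means minimize squared error and $\Phi$ is Lipschitz. Therefore $E\|\bar\Phi_{\iota(X)}-\Phi(Z)\|^2\lesssim\epsilon_n^\beta$.

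If $\{\iota=j\}$ has probability $w_j>0$ and contains $N_j$ of the remaining curves, then, conditionally on the first $n_0$ curves,
$$
E\|\hat\Phi_j-\bar\Phi_j\|^2\lesssim E(1+N_j)^{-1}\le\{(n-n_0)w_j\}^{-1}.
$$
Summing with weights $w_j$ gives $O(n_0/n)$. This proves (10), uniformly over $\mathcal M_q$. ∎
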